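# On the number of consumers needed to generate best reply and gradient systems in imperfectly competitive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many utility-maximizing consumers it takes to make the price dynamics of $n$ firms arbitrary. Prices lie in a compact box, marginal costs are constant, incomes are fixed and demands are smooth. We show that, for every $n$, two consumers suffice to approximate uniformly any gradient or best reply dynamics. To obtain every smooth gradient dynamics exactly, or even approximately in the $C^1$ sense, $\lceil n/2\rceil$ consumers are necessary and sufficient. To obtain all smooth interior best replies exactly, with differentiably strictly concave profits, the number needed lies between $(n-1)/4$ and $\lceil n/2\rceil$. With quasi-linear or homothetic consumers the approximation result fails, however many of them there are.

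*Keywords:* Gradient; Best reply; Aggregation; Convex integration

*JEL classification:* C73; D11; D43

## 1. Introduction

Sonnenschein (1972), Mantel (1974) and Debreu (1974) showed that utility maximization leaves competitive price adjustment essentially unrestricted when there are as many consumers as goods. Homothetic consumers are enough for this (Mantel, 1976), whereas restrictions appear when consumers are few (Diewert, 1977; Geanakoplos and Polemarchakis, 1980). Under imperfect competition, Roberts and Sonnenschein (1977) found that well-behaved consumers can give rise to badly behaved reaction curves. Corchon and Mas-Colell (1996) then proved that the gradient and best reply dynamics of price-setting firms are arbitrary, even with zero costs and a demand Jacobian with a negative dominant diagonal. Furth (2009) studied the corresponding problem for a homogeneous good, and Ghosh (2026) gives a recent account of when best reply dynamics converge. However, the demand functions of Corchon and Mas-Colell are written down directly and are not derived from preferences.

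This suggests a question which, as far as we know, has not been considered. How many consumers does their result need? We study it for smooth economies with fixed incomes, constant marginal costs and prices in a compact box. Our main result is that *two consumers suffice to approximate uniformly any gradient or best reply dynamics, whatever the number of firms* (Proposition 1). Exact rationalization is quite different. Every smooth gradient system can be generated by $\lceil n/2\rceil$ consumers, and the systems generated by fewer are nowhere dense in the $C^1$ topology (Proposition 2). Although best replies reveal much less about profits, they too require a number of consumers that grows linearly with $n$, provided that second-order conditions hold strictly (Proposition 3). Finally, we characterize the gradient systems generated by quasi-linear or homothetic consumers. We also exhibit an open set of duopoly reaction curves that such consumers cannot produce with strictly quasi-concave profits (Proposition 4). Thus Mantel's theorem on homothetic preferences has no counterpart in this model.

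The closest earlier work concerns the decomposition of a given market demand function near a point. Chiappori and Ekeland (1999) showed that an analytic demand for $n$ goods is locally the demand of $n$ consumers, and of $n/2$ if the income distribution may be chosen freely. Conditions for a local decomposition into a given number of terms were obtained by Ekeland and Nirenberg (2002), Ekeland and Djitté (2006) and Bryant (2015). We borrow from this literature the use of differential forms and the necessary condition (5) below. Our problem differs in two respects. The construction must work on the whole box of prices, and the demand function is not given, since the dynamics determines it only up to $n$ arbitrary functions of $n-1$ prices. The proof of Proposition 1 adapts the method of rapid oscillations introduced by Nash (1954) and developed by Gromov (1986) under the name of convex integration.

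## 2. The model

There are $n\geq 2$ firms, each selling one good, and a numeraire. Firm $i$ chooses a price $p_i\in[a_i,b_i]$, where $0<a_i<b_i$. Let $S=\prod_i[a_i,b_i]$. A function is *smooth* if it is $C^\infty$ on a neighborhood of its domain. We write $\partial_i=\partial/\partial p_i$, $y_i=\log p_i$ and $z=\sum_i y_i$.

Market demand is $X(p)$ and costs are zero, so profits are $\pi_i=p_iX_i(p)$. (For given constant marginal costs $c_i<a_i$, replace $p_i$ by $p_i-c_i$ in $\pi_i$, in $y_i$ and in the formulas derived from them. The proofs are unchanged.) The *gradient dynamics* is $\dot p=G(p)$ with $G_i=\mu_i\partial_i\pi_i$. The speeds $\mu_i>0$ are constants, equal to one unless we say otherwise. Given a smooth $G$, put

$$F_i(p)=\int_{a_i}^{p_i}G_i(r,p_{-i})\,dr .$$

Then $X$ generates $G$ if and only if, for some functions $H_i$,

$$F_i(p)=\mu_i\,\big(p_iX_i(p)-H_i(p_{-i})\big),\qquad i=1,\dots,n. \tag{1}$$

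A list of *reaction functions* consists of smooth functions $f_i(p_{-i})$ with values in $(a_i,b_i)$. If they are the firms' best replies, the *best reply dynamics* is $\dot p_i=f_i(p_{-i})-p_i$. In connection with best replies we use the following property:

(C) $\partial_i^2\pi_i<0$ on $S$, for every $i$.

A *consumer* has a fixed income $m>0$ and a continuous, strictly increasing and quasi-concave utility function $U(x,x_0)$ on $\mathbb R^{n+1}_+$, where $x_0$ is the numeraire. We assume that her indirect utility $v(p,w)$, with $w$ denoting income, is smooth near $S\times\{m\}$ and has $v_w>0$ there. By Roy's identity her demand is $\lambda\nabla W$, where $W=-v(\cdot,m)$ and $\lambda=1/v_w(\cdot,m)$. With $k$ consumers, therefore,

$$X=\sum_{h=1}^k\lambda_h\nabla W_h . \tag{2}$$

**Definition.** The set NE($k$) consists of the economies with at most $k$ consumers whose market demand has a negative dominant diagonal on $S$, i.e. $-\partial_iX_i>\sum_{j\ne i}|\partial_jX_i|$ for every $i$.

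On $S$, these are the nice economies of Corchon and Mas-Colell, with consumers added. We recover preferences by the usual duality argument.

**Lemma.** *Let $\lambda$ and $W$ be smooth, with $\lambda>0$, $\nabla W\gg0$ and $D^2W$ negative definite on $S$. Then $\lambda\nabla W$ is the demand on $S$ of some consumer. If $\lambda\equiv1$, her utility can be taken quasi-linear.*

**Proof.** The hypotheses hold on a compact box $S'\subset\mathbb R^n_{++}$ containing $S$ in its interior. Take $m>\max_{S'}\lambda\,p\cdot\nabla W$ and let

$$v(p,w)=-W(p)+\frac{w-m}{\lambda(p)}+K(w-m)^2 .$$

For large $K$ the Hessian of $v$ is positive definite on $S'\times\{m\}$. Hence, for small $\eta$, on $Q=S'\times[m-\eta,m+\eta]$ the function $v$ is convex, $v_w>0$, and the bundle $x=-v_p/v_w$, $x_0=w-p\cdot x$ is strictly positive.

Let $\hat v$ be the maximum of the affine functions tangent to $v$ at points of $Q$. It is continuous on $\mathbb R^{n+1}$, strictly increasing in $w$ and equal to $v$ on $Q$. Define

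$$U(x,x_0)=\min_{q\in S'}\hat v(q,\,q\cdot x+x_0).$$

This function is continuous and strictly increasing, and its upper contour sets are intersections of half-spaces. If $(p,w)\in Q$, taking $q=p$ shows that no affordable bundle yields more than $v(p,w)$. The bundle given above attains this value, since for all $q\in S'$

$$\hat v(q,q\cdot x+x_0)\ \ge\ v(p,w)+(v_p+v_wx)\cdot(q-p)=v(p,w).$$

So $v$ is the indirect utility on $Q$, and demand at income $m$ is $\lambda\nabla W$. If $\lambda\equiv 1$, the same argument applies with $v=w-W(p)$ and $U=x_0+\min_{q\in S'}(q\cdot x-W(q))$. $\square$

We can now prove our main result.

**Proposition 1.** *Let $n\geq2$ and $\varepsilon>0$.*

*(a) For any smooth $G:S\to\mathbb R^n$ there is an economy in NE(2) such that, on $S$ and for every $i$,*

$$|\partial_i\pi_i-G_i|<\varepsilon\quad\text{and}\quad|\partial_i^2\pi_i-\partial_iG_i|<\varepsilon .$$

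*(b) For any reaction functions $f_1,\dots,f_n$ there is an economy in NE(2), satisfying (C), whose best replies are smooth and everywhere within $\varepsilon$ of the $f_i$.*

**Proof.** Let $\|g\|_i=\max_{r=0,1,2}\max_S|\partial_i^rg|$. This norm involves derivatives with respect to $p_i$ only. Call a vector field *simple* if it has the form

$$u=\nabla\phi+\beta\nabla\psi \tag{3}$$

for smooth functions $\phi,\beta,\psi$.[^1]

*Step 1.* We claim that, given a simple field $u$, an index $j$, a smooth function $T$ and $\delta>0$, there is a simple field $u'$ with

$$u'_j=u_j+T,\qquad \|u_i'-u_i\|_i<\delta\quad\text{for all } i\ne j. \tag{4}$$

For constants $\eta,N>0$ put

$$\beta'=\beta+\eta\cos Np_j,\qquad \psi'=\psi+\frac{2T}{\eta N}\sin Np_j,\qquad \phi'=\phi+\int_{a_j}^{p_j}R(r,p_{-j})\,dr,$$

where $R=T+\beta\,\partial_j\psi-\beta'\partial_j\psi'$. Let $u'=\nabla\phi'+\beta'\nabla\psi'$. The equality in (4) holds by the definition of $R$. Expanding, and using $2\cos^2\theta=1+\cos2\theta$, we get

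$$R=-T\cos 2Np_j-\Big(\eta\,\partial_j\psi+\frac{2\beta T}{\eta}\Big)\cos Np_j-\frac{2\beta'\,\partial_jT}{\eta N}\sin Np_j .$$

Fix $\eta$ and let $i\neq j$. The operator $\partial_i$ does not act on the trigonometric factors. The coefficients of the two cosines are independent of $N$, so an integration by parts in $p_j$ shows that their integrals are $O(1/N)$, together with their derivatives in $p_i$. The last term of $R$ and its derivatives in $p_i$ are already $O(1/N)$. Hence $\|\partial_i(\phi'-\phi)\|_i=O(1/N)$. Since

$$u_i'-u_i=\eta\,\partial_i\psi\,\cos Np_j+\frac{2\beta'\,\partial_iT}{\eta N}\sin Np_j+\partial_i(\phi'-\phi),$$

we have $\|u_i'-u_i\|_i\le\eta\|\partial_i\psi\|_i+O(1/N)$. Choosing first $\eta$ small and then $N$ large proves the claim.

*Step 2.* Start from $u=0$ and apply the claim successively for $j=1,\dots,n$, with $T=F_j/p_j$. Component $i$ receives $F_i/p_i$ once, and at each other stage it changes by less than $\delta$ in the norm $\|\cdot\|_i$. We obtain a simple field $u$, written as in (3), with $\|u_i-F_i/p_i\|_i<n\delta$ for all $i$. For $\delta$ small enough, $\|p_iu_i-F_i\|_i<\varepsilon$.

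*Step 3.* Take $K>\max_S|\beta|$ and define

$$\lambda_\pm=\tfrac12\,(1\pm\beta/K),\qquad W_\pm=Bz+\phi\pm K\psi .$$

As a function of $p$, $z$ has a strictly positive gradient and a negative definite Hessian. So for large $B$ both pairs $(\lambda_\pm,W_\pm)$ satisfy the hypotheses of the Lemma. The total demand of the two consumers is $B\nabla z+u$, that is,

$$X_i=B/p_i+u_i .$$

As in the construction of Corchon and Mas-Colell, the first term yields a negative dominant diagonal when $B$ is large, and adds only a constant to profits. Thus $\pi_i=B+p_iu_i$, and (a) follows from Step 2.

For (b), apply (a) to $G_i=f_i(p_{-i})-p_i$. We may assume that $\varepsilon<1$ and that $a_i+\varepsilon<f_i<b_i-\varepsilon$. Then (C) holds, and $\partial_i\pi_i$ is positive at $p_i=f_i-\varepsilon$ and negative at $p_i=f_i+\varepsilon$. The best reply lies between these two prices and is smooth by the implicit function theorem. $\square$

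By Gronwall's inequality, the trajectories of the given system are reproduced to any accuracy over any fixed horizon, as long as they remain in $S$. The goods can also be made gross substitutes. It is enough to add a large multiple of $\sum_{i<j}y_iy_j$ to $\phi$ before choosing $B$, which leaves marginal profits unchanged.

The proof controls how each marginal profit varies with the firm's own price, but not its derivatives with respect to rivals' prices. The next result shows that for $n\ge5$ this is unavoidable. It uses two standard facts.

The first concerns *contact forms*, i.e. one-forms $\omega$ on $\mathbb R^{2k-1}$ such that $\omega\wedge(d\omega)^{k-1}$ never vanishes. Let $\omega_s$ be a smooth family of contact forms that agree outside a compact set. Gray's theorem states that $\omega_s=\rho_s\Phi_s^*\omega_0$ for smooth families of positive functions $\rho_s$ and diffeomorphisms $\Phi_s$, with $\rho_0=1$ and $\Phi_0$ the identity.[^2]

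The second is that the image of a real algebraic set under a polynomial map, and the closure of that image, are semialgebraic sets of no larger dimension (Bochnak et al., 1998, Section 2.8).

**Proposition 2.** *(a) Every smooth $G$ is the gradient dynamics of an economy in NE($\lceil n/2\rceil$). Every list of reaction functions is the list of best replies of an economy in NE($\lceil n/2\rceil$) satisfying (C).*

*(b) If $2k<n$, the gradient dynamics of economies with $k$ consumers, with any constant speeds, form a nowhere dense subset of the smooth vector fields on $S$ in the $C^1$ norm.*

**Proof.** We identify a demand system with the form $X\cdot dp=\sum_i\pi_i\,dy_i$.

(a) Let $k=\lceil n/2\rceil$ and regard all functions as functions of $y\in\mathbb R^n$. Put

$$\lambda_h^0=\frac1k+\eta y_{2h-1},\quad W_h^0=z+y_{2h}\quad(h<k),\qquad \lambda_k^0=1-\sum_{h<k}\lambda_h^0,\quad W_k^0=z,$$

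and

$$\omega_0=\sum_{h\le k}\lambda_h^0\,dW_h^0=dz+\sum_{h<k}\lambda^0_h\,dy_{2h}.$$

The coefficient of $dy_i$ in $\omega_0$ does not depend on $y_i$. Fix $\eta>0$ so small that, on $S$, all the $\lambda_h^0$ are positive and the demand system $X^0$ corresponding to $\omega_0$ has a negative dominant diagonal. This is possible because both properties hold at $\eta=0$. Extend the $F_i$ to smooth functions of $y$ with compact support, and let

$$\omega_s=\omega_0+s\sum_iF_i\,dy_i .$$

We claim that for small $|s|$ we can write $\omega_s=\sum_{h\le k}\lambda_h^s\,dW_h^s$, with functions that are smooth in $(s,y)$ and reduce to those above at $s=0$.

If $n=2k-1$, then $\xi=(y_1,\dots,y_{2k-2},z)$ is a system of coordinates and $\omega_0$ is a contact form. So is $\omega_s$ for small $|s|$. Gray's theorem gives the claim, with $\lambda_h^s=\rho_s\cdot(\lambda_h^0\circ\Phi_s)$ and $W_h^s=W_h^0\circ\Phi_s$.

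If $n=2k$, use the coordinates $(\xi,t)$ with $t=y_n$. The functions $\lambda^0_h$ and $W_h^0$ depend on $\xi$ only. For small $|s|$, the restriction of $\omega_s$ to each hyperplane $t=\text{const}$ is a contact form, so $d\omega_s$ is nondegenerate on $\ker\omega_s\cap\ker dt$. There is therefore a unique vector field $Z_s$ such that

$$dt(Z_s)=1,\qquad \omega_s(Z_s)=0,\qquad d\omega_s(Z_s,\cdot)=0\ \text{ on }\ker\omega_s .$$

It is smooth in $(s,y)$. It equals $\partial/\partial t$ when $s=0$, and outside a compact set for all small $|s|$, so its flow is complete. By Cartan's formula, the Lie derivative of $\omega_s$ along $Z_s$ is $d\omega_s(Z_s,\cdot)$, which is a multiple of $\omega_s$. Let $\Pi_s$ be the projection onto $\{t=0\}$ along the trajectories of $Z_s$. Since $\omega_s(Z_s)=0$, integration along trajectories gives

$$\omega_s=\sigma_s\,\Pi_s^*\big(\omega_s|_{t=0}\big)$$

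for a smooth family of positive functions $\sigma_s$ with $\sigma_0=1$. Applying the previous case to $\omega_s|_{t=0}$ proves the claim.

As a function of $p$, each $W_h^0$ has a strictly positive gradient and a negative definite Hessian. So for small $s>0$ the Lemma applies to each pair $(\lambda_h^s/s,\,W_h^s)$. The total demand $X$ of these $k$ consumers corresponds to $\omega_s/s$. Hence $\pi_i-F_i$ does not depend on $p_i$, and $X$ generates $G$. Since $sX\to X^0$ in $C^1(S)$ as $s\to0$, the economy is in NE($k$) for small $s$. For best replies take $G_i=f_i(p_{-i})-p_i$.

(b) By (2), the form $\omega=X\cdot dp$ satisfies $(d\omega)^k=k!\,d\lambda_1\wedge dW_1\wedge\dots\wedge d\lambda_k\wedge dW_k$. Therefore

$$\omega\wedge(d\omega)^k=0. \tag{5}$$

At each $p$ this is a polynomial condition on $(X(p),DX(p))\in\mathbb R^J$, where $J=n+n^2$. Since $n\geq2k+1$, it is not an identity. So it defines an algebraic set $A$ of dimension at most $J-1$.

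Choose $M=n^2+1$ values in each interval $(a_i,b_i)$, and consider the resulting grid of $M^n$ price vectors. Let $E(G)\in\mathbb R^{JM^n}$ be the list of the values of $(F,DF)$ at the grid points. The map $E$ is linear and continuous in the $C^1$ norm. It is also onto, because we can prescribe these values for a function $F$ supported near the grid points and put $G_i=\partial_iF_i$. Hence $E$ is an open map.

Suppose that $G$ is generated by $k$ consumers. By (1), $E(G)$ is a fixed polynomial function of three sets of data: a point of $A$ for each grid point, the $n$ speeds, and the values and first derivatives of the $H_i$ on the grid. Since $H_i$ does not depend on $p_i$, the last set consists of only $n^2M^{n-1}$ numbers. So $E(G)$ lies in a fixed closed semialgebraic set of dimension at most

$$(J-1)M^n+n+n^2M^{n-1}=JM^n-(M^{n-1}-n)<JM^n .$$

This set is nowhere dense, and so is its inverse image under the continuous open map $E$. $\square$

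Part (b) uses neither the dominant diagonal nor concavity of profits. It implies that the $\lceil n/2\rceil$ consumers are needed even for some systems arbitrarily $C^1$-close to $\dot p=p^*-p$, where $p^*$ is interior to $S$.

The same argument does not apply to best replies, which disclose only the hypersurface on which each marginal profit vanishes. We obtain a restriction by making the $n$ hypersurfaces nearly coincide.

**Proposition 3.** *Let $k\geq1$ and $n\ge4k+2$. There are reaction functions that are not the best replies of any economy with $k$ consumers satisfying (C).*

**Proof.** Suppose the contrary. Fix $p^*$ in the interior of $S$ and use the coordinates

$$\xi_j=p_j-p_j^*\quad(j<n),\qquad e=\sum_{j=1}^n(p_j-p_j^*).$$

Then $\partial_i=\partial_e+\partial_{\xi_i}$ for $i<n$, and $\partial_n=\partial_e$. For an integer $r\geq2$, let $\mathcal P$ be the space of lists $(P_1,\dots,P_n)$ of polynomials in $\xi$ whose monomials all have degrees between $r$ and $2r$. Writing $\nu(l)=\binom{l+n-1}{n-1}$ for the number of monomials of degree at most $l$, we have

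$$\dim\mathcal P=n\big(\nu(2r)-\nu(r-1)\big).$$

Take $P\in\mathcal P$. Near $p^*$ the equation $e=P_i(\xi)$ can be solved for $p_i$, and the solution agrees near $p_{-i}^*$ with some reaction function $f_i$. Consider an economy with $k$ consumers that satisfies (C) and has these best replies. The marginal profit $g_i=\partial_i\pi_i$ vanishes on the graph of $f_i$. So near $p^*$ we have $g_i=\theta_i\cdot(e-P_i)$, with $\theta_i$ smooth and $\theta_i(p^*)=\partial_i^2\pi_i(p^*)\ne0$.

On the hyperplane $e=0$ this gives $P_i=-g_i/\theta_i$, and the Taylor series of $g_i$ at $\xi=0$ has no terms of degree below $r$. Hence $P_i$ is a polynomial function of the Taylor coefficients of $g_i|_{e=0}$ up to degree $2r$ and those of $(1/\theta_i)|_{e=0}$ up to degree $r$.

By (2),

$$g_i=\sum_h\big[(\lambda_h+p_i\partial_i\lambda_h)\,\partial_iW_h+p_i\lambda_h\,\partial_i^2W_h\big].$$

The derivatives $\partial_e^2W_h$ enter only through the sum $\sum_h\lambda_h\partial_e^2W_h$, which is the same for all firms. So $g_i|_{e=0}$ is a fixed polynomial in $\xi$ and in the $\xi$-derivatives, of orders zero to two, of the restrictions to $e=0$ of the $4k+1$ functions

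$$\lambda_h,\quad\partial_e\lambda_h,\quad W_h,\quad\partial_eW_h\quad(h=1,\dots,k),\qquad\sum_h\lambda_h\partial_e^2W_h .$$

Only their Taylor coefficients up to degree $2r+2$ affect $P$. Thus $\mathcal P$ is contained in the image of a polynomial map of $(4k+1)\nu(2r+2)+n\nu(r)$ variables, and

$$n\big(\nu(2r)-\nu(r-1)\big)\le(4k+1)\,\nu(2r+2)+n\,\nu(r).$$

Dividing by $\nu(r)$ and letting $r\to\infty$ yields $(n-4k-1)2^{n-1}\le2n$. This is false, since $n-4k-1\geq1$ and $n\ge6$. $\square$

The proof of Proposition 1 relies on income effects, which allow the weights $\lambda_\pm$ to oscillate in opposite directions. Many models of oligopoly exclude this, because they have the following property:

(I) $X=\nabla W$ on $S$, for some smooth function $W$.

A quasi-linear consumer who buys some numeraire has a constant $\lambda$. A homothetic consumer with price index $\mathcal I(p)$ has demand $m\nabla\log\mathcal I$. So (I) holds for any population made up of these two types. Let $L_i$ be the operator $L_ig=\partial_i(p_i\partial_ig)$.

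**Proposition 4.** *(a) A smooth $G$ is the gradient dynamics, at unit speeds, of an economy satisfying (I) if and only if*

$$L_jG_i=L_iG_j\quad\text{on } S,\ \text{for all } i,j. \tag{6}$$

*In that case it is generated by an economy in NE(1) with a quasi-linear consumer.*

*(b) Let $n=2$. Let $q_1<q_2<q_3$ be prices of firm 1 and $t_1<t_2<t_3$ prices of firm 2. No economy with property (I), and with profits strictly quasi-concave in own price, has best replies such that*

$$f_1(t_1),\,f_1(t_3)>q_3,\quad f_1(t_2)<q_1,\qquad f_2(q_1),\,f_2(q_3)<t_1,\quad f_2(q_2)>t_3 .$$

**Proof.** (a) Under (I) we have $G_i=L_iW$. The $L_i$ commute, so (6) is necessary.

Conversely, assume (6). Let $R_j$ be the right inverse of $L_j$ that integrates in $p_j$ from $a_j$, divides by $p_j$ and integrates again. It commutes with $L_i$ for $i\ne j$. Put $W^{(0)}=0$ and

$$W^{(j)}=W^{(j-1)}+R_j\big(G_j-L_jW^{(j-1)}\big).$$

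Then $L_jW^{(j)}=G_j$. If $i<j$ and $L_iW^{(j-1)}=G_i$, we also have

$$L_iW^{(j)}=G_i+R_j(L_iG_j-L_jG_i)=G_i .$$

By induction, $L_iW^{(n)}=G_i$ for every $i$. Since $L_iz=0$, the same is true of $W=W^{(n)}+Bz$. For large $B$ the Lemma applies with $\lambda\equiv1$, and $\nabla W$ has a negative dominant diagonal.

(b) Under (I), $\pi_i=\partial W/\partial y_i$. Profit increases strictly below the best reply and decreases strictly above it. So on $[\log q_1,\log q_3]$ the function $W$ is strictly convex in $y_1$ when $p_2$ is $t_1$ or $t_3$, and strictly concave when $p_2=t_2$. Likewise, on $[\log t_1,\log t_3]$ it is strictly concave in $y_2$ when $p_1$ is $q_1$ or $q_3$, and strictly convex when $p_1=q_2$.

Let $\alpha_1,\alpha_2,\alpha_3$ be the weights of the second divided difference at the points $\log q_l$, and $\gamma_1,\gamma_2,\gamma_3$ those at the points $\log t_r$. Both lists have signs $(+,-,+)$. Consider

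$$\Delta=\sum_{l,r}\alpha_l\gamma_r\,W(q_l,t_r).$$

Summing first over $l$ gives three numbers with signs $(+,-,+)$, so $\Delta>0$. Summing first over $r$ gives signs $(-,+,-)$, so $\Delta<0$. This is a contradiction. $\square$

Part (b) rules out a U-shaped reaction curve and a hump-shaped one that both sweep across the same rectangle. Its inequalities are preserved by small uniform perturbations. Similarly, the linear identities (6) pass to uniform limits in the sense of distributions. Hence both parts of Proposition 1 fail under (I).

These restrictions do not exclude chaos. Let $n=3$, let $(1,1,1)$ be interior to $S$, and let $\Lambda$ be the classical Lorenz vector field. Each $\Lambda_i$ is affine in each variable separately and decreasing in the $i$th. So $G=\varepsilon\Lambda(y/\varepsilon)$ satisfies (6), and it is generated by one quasi-linear consumer with profits satisfying (C). In the variables $\zeta=y/\varepsilon$ the dynamics reads $\dot\zeta_i=\exp(-\varepsilon\zeta_i)\Lambda_i(\zeta)$. For small $\varepsilon$ this is, on bounded sets, a small smooth perturbation of the Lorenz system, whose strange attractor is robust (Tucker, 2002).

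Two questions are left open. We do not know whether, for $n\geq3$, a single consumer with income effects would suffice in Proposition 1. Nor do we know where, between $(n-1)/4$ and $\lceil n/2\rceil$, the exact number for best replies lies.

[^1]: In fluid mechanics (3) is called a Clebsch representation. See Chern et al. (2017) for approximate representations of a related kind in three dimensions.

[^2]: See Gray (1959) and Geiges (2008, Theorem 2.2.2). The theorem is usually stated for closed manifolds. The vector field constructed in Geiges's proof vanishes wherever $\omega_s$ does not depend on $s$, so the proof covers the present case. For $k=1$ the statement is trivial.
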